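# Hardness of hypergraph community detection from sparse noisy parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidhuber and Zlokapa gave a quantum algorithm that detects communities in a higher-order hypergraph block model in time roughly $n^{\ell/4}$, where $\ell$ is the Kikuchi level. We limit how far it can be improved by giving average-case reductions from sparse learning parity with noise (LPN). The reductions apply to all classical and quantum algorithms.

For their model with a prime number of communities, our reduction preserves $n$ and changes $\ell$ by a constant factor. A running time of $n^{o(\ell)}$ would therefore carry over to sparse LPN. Next, assume that sparse LPN is hard below its spectral threshold, including at high noise. Then marginal order determines the exponent of the polynomial-time detection threshold of every fixed block model with marginal order at least three, a prime-power number of communities, and relative bias below a model-dependent constant. For $2^d$ communities, Boolean XOR suffices.

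Finally, we treat models whose pairwise marginals do not vanish, at large constant order and with polynomially many labels. Hardness of sparse LPN over fields of polynomial size yields a hard phase in the ordinary assortative model. It also makes hyperedge counting nearly optimal in a sparse regime of planted dense subhypergraph detection. Under a subexponential version of the assumption, finding a community stays hard nearly up to the Kesten–Stigum exponent.

## 1 Introduction

Once a problem has a polynomial quantum speedup, one wants to know whether it has a superpolynomial one. For average-case problems, the usual evidence of hardness is a lower bound against low-degree statistics, which has no formal consequence for quantum running time. A reduction from a well-studied problem does have such consequences.

We give reductions of this kind for community detection. In a hypergraph stochastic block model (HSBM), each of $n$ vertices has one of $k$ hidden labels. Each $p$-set becomes a hyperedge with a probability that depends on its labels. The *marginal order* $p_*$ is the least number of those labels that carries information about the hyperedge. Kunisky [Kun24] proved that functions of coordinate degree $\ell$ fail to separate the model from noise when its signal-to-noise ratio (SNR) $\beta$ satisfies
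$$\beta^2\lesssim n^{p_*/2-p}\,\ell^{1-p_*/2}.$$
He proposed that such models behave like spiked tensors of order $p_*$.

Schmidhuber and Zlokapa [SZ25] studied one "whitened" model with $p_*=p$. For even $p$, they matched this bound up to a logarithm with the Kikuchi method [WAM19], in time about $n^\ell$. For slowly growing $\ell$, their quantum algorithm takes time about $n^{\ell/4}$. With two communities their model is essentially planted $p$XOR. With more communities it has additional structure, which a better algorithm might exploit. We compare it, and block models in general, with random sparse noisy linear equations.

- **The tradeoff transfers.** For prime $k$, noisy $p$-sparse equations modulo $k$ reduce to the model of [SZ25] throughout the parameter range of their algorithm. The reduction loses only a constant factor in $\ell$.
- **Marginal order certifies hardness.** Noisy equations of one constant arity reduce to any fixed model with small enough relative bias. The ratio of the SNR to its threshold is preserved up to a constant. If $k$ is a power of a prime $q$, equations modulo $q$ suffice.
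- **Whitening is not needed for a hard phase.** For large constant $p$ and polynomially large prime $k$, we obtain conditional hardness for the ordinary assortative HSBM and for planted dense subhypergraph.

The known connection runs in the algorithmic direction: one extracts XOR constraints from a planted constraint satisfaction problem [FPV15, BHLM26, SH26]. A single nonzero Fourier coefficient is enough for that. A hardness reduction must reproduce all the coefficients at once, consistently with one labeling.

The closest work is by Bresler and Harbuzova [BH26], who relate noisy XOR problems of different arities and densities to one another and to Tensor PCA. We borrow their use of resolution, which cancels a shared variable between two equations. Turning random constraints into graph problems goes back to Feige [Fei02]. Applebaum [App13] derived hardness of approximating densest subhypergraph from local generators, with a different planted distribution from ours. Reductions from hypergraph planted clique cover dense tensor and clustering models [BB20, LZ22], and low-degree bounds for planted dense subhypergraph appear in [DMW23, FS26]. We know of no earlier reduction that covers general block models according to marginal order.

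The ordinary assortative model is described in [SZ25] as having no hard phase. Gu and Pandey [GP24] showed, however, that at large order recovery can be statistically possible below the Kesten–Stigum bound. Our third result supplies computational hardness when there are many communities.

**Remark 1.1.** Our reductions are unconditional, but the running-time lower bounds depend on the assumptions in Section 2. They leave room for constant-factor improvements in the exponent, such as that of [GHOS25]. In particular, we do not prove that the factor four is optimal.

## 2 Technical summary

**Definition 2.1 (Block model).** Let $p,k\ge2$, and let the *kernel* $f:[k]^p\to[-1,1]$ be symmetric and nonzero. Let $0<\epsilon<\theta_0<1/2$ and $\theta_0=\Omega(n^{1-p})$. The model $\mathrm{HSBM}(n,f,\theta_0,\epsilon)$ consists of two laws for $Y=(Y_S)_{S\in\binom{[n]}p}$.

1. Under $\mathbb Q$, the $Y_S$ are independent $\mathrm{Bern}(\theta_0)$.
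2. Under $\mathbb P$, the labeling $x\in[k]^n$ is uniform. Given $x$, the $Y_S$ are independent $\mathrm{Bern}(\theta_0+\epsilon f(x_S))$.

The relative bias is $\rho=\epsilon/\theta_0$, and the SNR is $\beta=\epsilon/\sqrt{\theta_0(1-\theta_0)}$. The marginal order $p_*$ is the least $j$ for which $\mathbb E[f(a)\mid a_1,\dots,a_j]$ is not identically zero, where $a$ is uniform.

Identifying $[k]$ with $\mathbb Z_k$, we single out three kernels:
$$f_{\rm white}(a)=\sum_{i\in\mathbb Z_k}\prod_{j=1}^p\Big(1_{a_j=i}-\frac1k\Big),\qquad f_{\rm mono}(a)=1_{a_1=\dots=a_p}-k^{1-p},\qquad f_{\rm dense}(a)=1_{a_1=\dots=a_p=0}.$$
They give, in order, the model of [SZ25], the ordinary assortative model, and planted dense subhypergraph.

**Problem 2.2.** An algorithm solves *detection* if it distinguishes $\mathbb P$ from $\mathbb Q$ with both errors $o(1)$.

When $k\to\infty$, an algorithm *finds a community* if the following holds for some constant $\gamma>0$, with probability $1-o(1)$ under $\mathbb P$. It outputs a list containing a set $U$ such that $|U|\ge\gamma n/k$ and at least $\gamma|U|$ members of $U$ share a label.

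Labeling $3\gamma n$ vertices correctly, up to renaming the labels, finds a community. Indeed, the output classes that violate the size condition contain at most $\gamma n$ correct vertices, and so do those that violate the purity condition.

**Definition 2.3 (Sparse LPN).** An instance of $\mathrm{LIN}_q(r,n,M,\delta)$ has a uniform secret $x\in\mathbb Z_q^n$ and $M$ independent equations. Each equation displays $r$ independent uniform *slots* $(i_t,s_t)\in[n]\times(\mathbb Z_q\setminus\{0\})$ and the value
$$b=\sum_{t=1}^r s_tx_{i_t}+e.$$
In the null case, $e$ is uniform. In the planted case:

- for prime $q$, we take $0<\delta<\delta_q:=1$, and $e$ is zero with probability $\delta$ and uniform otherwise;
- for composite $q$, we take $0<\delta<\delta_q:=1/2$, and $e$ has mass function $(1+2\delta\cos(2\pi e/q))/q$.

To solve the problem is to distinguish the two cases with both errors $o(1)$.

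With $\omega=\exp(2\pi i/q)$, both planted noise laws satisfy $\mathbb E\,\omega^{\pm e}=\delta$. Composite moduli need their own law so that multiplying by a zero divisor does not produce shorter informative equations. Variables may repeat within an equation, as indices do in Tensor PCA.

**Assumption A (for the modulus $q$).** Fix $r\ge3$ and $\eta>0$. If $M=\mathrm{poly}(n)$, $\delta\le\delta_q-\eta$ and $M\delta^2\le n^{r/2-\eta}$, then no polynomial-time algorithm solves $\mathrm{LIN}_q(r,n,M,\delta)$.

**Assumption B.** For all $C,\eta>0$ there is an odd $r\ge3$ with the following property. For every constant $\delta<1$ and all primes $q=q(n)\le n$, no algorithm solves $\mathrm{LIN}_q(r,n,n^C,\delta)$ in time $2^{n^{1-\eta}}$.

For prime $q$ and constant $\delta$, Assumption A is the usual sparse LPN conjecture [Ale03, DIJL23]. For $q=2$ and vanishing $\delta$, see [BH26]. The remaining cases are the direct analogues, and the composite case is not standard.

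Assumption B is predicted by the Kikuchi curve
$$M\delta^2=n^{r/2}\ell^{1-r/2}\tag{1}$$
(see [SH26] for $q=2$), because $\log\ell/\log n\to1$ as $r$ grows with $C$ fixed. It is compatible with the recent $2^{O(n/\sqrt{\log n})}$-time algorithm for binary sparse LPN [LDPC26].

Either assumption may be made for classical or for quantum algorithms, and our conclusions hold for the same class. Hardness means failure along every infinite sequence of sizes. Algorithms are given the parameters, and we ignore exponentially small errors in sampling real-valued probabilities. A *reduction* is a classical randomized polynomial-time map that takes null to null and planted to planted, each within total variation $o(1)$.

Our results are as follows.

**Theorem 2.4 (Tradeoff, informal).** Fix $p\ge3$ and a prime $k$, and let $\ell\to\infty$. An $n^{o(\ell)}$-time algorithm for the model of [SZ25] at level $\ell$ gives one for $p$-sparse LPN modulo $k$ at level $\Theta(\ell)$.

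**Theorem 2.5 (Threshold, informal).** Under Assumption A, every fixed model with $p_*\ge3$ and small enough $\rho$ has polynomial-time threshold $\beta^2=n^{p_*/2-p+o(1)}$.

**Theorem 2.6 (Unwhitened models, informal).** Consider $f_{\rm mono}$ or $f_{\rm dense}$ with about $n^\mu$ hyperedges. Let $k$ be prime with $k^p=n^{c+o(1)}$, let $\rho<1/2$ be constant, and let $p$ be a large enough constant. Exhaustive search succeeds for $\mu>c+1$. Detection is hard for $\mu<2c$ under Assumption A. Finding a community is hard for $\mu<2c+1$ under Assumption B.

### 2.1 Organization of the paper

Sections 3, 4 and 5 describe the three reductions and give the formal statements. The proofs are in Appendices A, B and C, respectively.

## 3 Lower bounds for models of full marginal order

Identify $[k]$ with a group $G=\mathbb Z_q^d$. Every $g:G^p\to\mathbb R$ has an expansion
$$g(a)=\sum_{s\in G^p}\hat g(s)\,\omega^{\langle s,a\rangle},\qquad \langle s,a\rangle=\sum_{j=1}^p\langle s_j,a_j\rangle\in\mathbb Z_q.$$
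Write $\|g\|_A=\sum_s|\hat g(s)|$, and let $|s|$ count the nonzero $s_j$. Averaging over $a_j$ deletes exactly the terms with $s_j\ne0$. By symmetry,
$$p_*=\min\{|s|:\hat f(s)\ne0\}.\tag{2}$$

**Definition 3.1 (Probe).** Fix $x\in G^n$. A *probe* of frequency $s\in G^p$ and bias $\delta$ is a pair $(I,b)$, with $I$ uniform in $[n]^p$ and $b\in\mathbb Z_q$, such that
$$\mathbb E[\omega^b\mid I]=\delta\,\omega^{\langle s,x_I\rangle}.$$

All three reductions turn equations into probes and then run the following procedure.

---

**Sampling a hypergraph from probes**

**Input:** A nonzero symmetric $g:G^p\to\mathbb R$, parameters $\theta_0,\rho,\delta$, and $L$ probes of each frequency $s$ with $\hat g(s)\ne0$.

**Preprocessing:** Set
$$\pi(s)=\frac{|\hat g(s)|}{\|g\|_A},\qquad z_s=\frac{\hat g(s)}{|\hat g(s)|},\qquad \varphi=\frac{\rho\|g\|_A}{\delta},\qquad \lambda=-\ln\big(1-\theta_0(1+\varphi)\big).$$

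**Algorithm:**

1. For each $s$, read a $\mathrm{Poisson}(\lambda\pi(s)n^p/p!)$ number of probes of frequency $s$. Abort if there are too few. Discard probes with a repeated vertex.
2. For each $p$-set $S$ that underlies a remaining probe, choose one such probe uniformly.
3. If the chosen probe has frequency $s$ and value $b$, accept $S$ with probability $\big(1+\varphi\,\mathrm{Re}(z_s\omega^b)\big)/(1+\varphi)$.

**Output:** The hypergraph of accepted sets.

---

**Lemma 3.2.** Suppose $\varphi\le1$, $\theta_0(1+\varphi)<1$ and $L=\lceil2\lambda n^p/p!\rceil+n$. Fix $x$, and let the probes be independent with common bias $\delta'\in\{0,\delta\}$. Up to total variation $k^p2^{-n}$, the output has independent hyperedges with
$$\Pr[Y_S=1]=\theta_0\Big(1+\frac{\delta'}{\delta}\,\rho\,g(x_S)\Big).$$

When $p_*=p$, the equations are already the probes we need.

**Theorem 3.3.** Fix a kernel $f$ on $\mathbb Z_k^p$ with $p_*=p$, and fix $\varphi\in(0,1)$. Suppose $\delta:=\rho\|f\|_A/\varphi<\delta_k$. Then $\mathrm{LIN}_k(p,n,M,\delta)$ reduces to $\mathrm{HSBM}(n,f,\theta_0,\epsilon)$ with
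$$M=\Theta(\theta_0n^p),\qquad M\delta^2=\Theta(\beta^2n^p).$$
The planted labeling equals the secret.

**Remark 3.4 (The whitened model).** Since $1_{a=i}-1/k=k^{-1}\sum_{s\ne0}\omega^{s(a-i)}$, we have
$$f_{\rm white}(a)=k^{1-p}\sum_{|s|=p,\ \sum_js_j=0}\omega^{\langle s,a\rangle},\qquad \|f_{\rm white}\|_A\le(1-1/k)^{p-1}<1.$$
Take $\varphi=\|f_{\rm white}\|_A^{1/2}$, so that $\delta=\rho\varphi$. For prime $k$, the theorem then covers every $\epsilon<\theta_0$, with noise rate bounded away from zero. For composite $k$, it covers $\epsilon\le\theta_0/2$.

**Remark 3.5 (SNR–computation tradeoff).** Let $p\ge3$ and $\beta^2=n^{-p/2}\ell^{1-p/2}$. The source instance then has level $\Theta(\ell)$ on the curve (1). The reduction adds only polynomial time, which gives Theorem 2.4.

## 4 Lower bounds for arbitrary marginal order

Two difficulties remain. If $p_*<p$, the kernel requires equations of several arities on one secret. Also, the characters of a label satisfy exact relations that independent secret variables lack. For example, the three nontrivial characters of a two-bit label multiply to one.

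We handle both by encoding the labels. Vertices become Reed–Solomon codewords, and labels are formed using a Hadamard code, as in the classical concatenation of these two codes. Every nontrivial character of a uniformly random vertex is then a linear form in exactly $w$ independently chosen secret variables.

**Theorem 4.1.** Fix a kernel $f$ on $k$ labels with $p_*\ge1$. Choose one of two settings:

1. $k=q^d$ with $q$ prime, $G=\mathbb Z_q^d$ and $w=2(k-k/q)$;
2. $q=k$, $G=\mathbb Z_k$ and $w=2$.

Suppose $\delta:=2\rho\|f\|_A\le1/3$. Then there are $N=\Theta(n^{1/w})$ and $M=\mathrm{poly}(n)$ such that $\mathrm{LIN}_q(pw,N,M,\delta)$ reduces to $\mathrm{HSBM}(n,f,\theta_0,\epsilon)$ and
$$\frac{M\delta^2}{N^{pw/2}}=O\big(\beta^2n^{p-p_*/2}\big).$$

A signed subgraph count, analyzed by the usual second-moment method, matches this bound. We obtain the three phases.

**Corollary 4.2.** Fix $f$ with $p_*\ge3$, choose $q$ as in Theorem 4.1, and let $\rho\le1/(6\|f\|_A)$.

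1. If $\beta^2n^{p-p_*/2}\to\infty$, a classical polynomial-time algorithm solves detection.
2. If $\beta^2n^{p-p_*/2}\le n^{-\eta}$ for a constant $\eta>0$, and Assumption A holds for $q$, no polynomial-time algorithm solves detection.
3. If $\beta^2n^{p-1}\to\infty$, exhaustive search solves detection.

**Remark 4.3 (Boolean XOR).** For $k=2^d$, only the Boolean assumption is needed. The same holds for any $k$ if an arbitrarily small constant fraction $\zeta$ of the vertices may belong to no community.

To see this, take $2^d\ge k/\zeta$ and assign $\lfloor2^d/k\rfloor$ elements of $\mathbb Z_2^d$ to each label. Set the kernel to zero whenever an argument is unassigned. On assigned arguments, each marginal is a positive multiple of the original marginal, and elsewhere it vanishes. So $p_*$ is unchanged.

## 5 Lower bounds without whitening

The kernels $f_{\rm mono}$ and $f_{\rm dense}$ have Fourier terms with small $|s|$, but at large order these terms carry very little weight. We generate the other terms from equations and replace the low-order part by fresh noise.

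When the low-order part carries $o(1)$ information, this replacement cannot be detected. When it carries more, we resample the noise until it happens to imitate the missing part. This step is the familiar device of guessing a short leakage. Li [Li26] uses a related change of measure to derive recovery lower bounds from the low-degree conjecture.

**Proposition 5.1.** Fix an odd $r\ge3$, an order $p\ge J:=2r^2$ and $\delta\in(0,1)$. Let $k\le n$ be prime. Suppose $\|f\|_A\le1$, $\theta_0\le1/4$ and $2\rho\le\delta^p$. Let $f_<$ be the sum of the Fourier terms of $f$ with $|s|<J$, and put
$$\Lambda=8\theta_0\rho^2\binom np\|f_<\|_\infty^2.$$
For some $M=O(k^{2p}\theta_0n^p)$, a polynomial-time procedure computes a hypergraph $Y'$ from $\mathrm{LIN}_k(r,n,M,\delta)$. It then computes a hypergraph $Y$ from $Y'$ and fresh coins. The following hold.

1. In the null case, $Y$ is within total variation $o(1)$ of $\mathbb Q$.
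2. In the planted case, $Y$ is within total variation $o(1)+\sqrt{e^\Lambda-1}$ of $\mathbb P$.
3. Suppose an algorithm finds a community under $\mathbb P$. In the planted case, with probability $1-o(1)$ over $(x,Y')$, it finds a community of $x$ from $Y$ with conditional probability at least $e^{-\Lambda}/4$.

**Theorem 5.2.** Fix $c,\eta>0$, $\mu\ge1$ and $0<\rho<1/2$. The following holds for every sufficiently large fixed $p$. Let $k=k(n)$ be prime, and let
$$k^p=n^{c+o(1)},\qquad \theta_0\binom np=n^\mu,\qquad f\in\{f_{\rm mono},f_{\rm dense}\}.$$

1. If $\mu>c+1$, exhaustive search solves detection and finds a community.
2. If $\mu<2c$, and Assumption A holds for $q=k$ at constant $\delta$, no polynomial-time algorithm solves detection.
3. If $\mu<2c+1$, and Assumption B holds, no algorithm finds a community in time $2^{n^{1-\eta}}$.

**Remark 5.3 (Sharpness).** For $f_{\rm dense}$, planting adds $n^{\mu-c+o(1)}$ hyperedges, against fluctuations of order $n^{\mu/2}$. Counting hyperedges therefore succeeds for $\mu>2c$, so the exponent in part 2 cannot be raised. Under Assumption B, part 3 also gives a computational gap between detection and recovery when $\max(2c,c+1)<\mu<2c+1$.

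For $f_{\rm mono}$ with average degree $D$, the Kesten–Stigum bound is $(p-1)D\rho^2k^{2-2p}=1$. Above it, efficient recovery is known for fixed $k$ [StZ22]. In our parameters it lies at $\mu=2c+1-2c/p$, so part 3 approaches it as $p$ grows.

## 6 Conclusion

Improving the algorithm of [SZ25] by more than a constant factor in the exponent would require the same improvement for sparse LPN. Under Assumption A, no fixed kernel at small relative bias has a lower threshold exponent than its marginal order predicts. Three questions remain open.

- *Changing the characteristic.* Does Boolean XOR imply hardness for exactly three communities, with no unassigned vertices?
- *The full tradeoff.* Theorem 4.1 preserves the threshold but not the level $\ell$. Can a source of a single arity preserve both when $p_*<p$?
- *Boundedly many unwhitened communities.* For fixed $k$ and $p$, the resampling in Section 5 costs $e^{\Theta(n)}$. For $k=2$, this exceeds the cost of solving the source problem by [LDPC26]. We claim no hardness in that regime.

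## A Correctness of the sampling reduction

### A.1 Sampling from probes

*Proof of Lemma 3.2.* A Poisson variable $Z$ of mean $\nu$ satisfies
$$\Pr[Z>2\nu+n]\le 2^{-2\nu-n}\,\mathbb E\,2^Z=(e/4)^\nu2^{-n}\le2^{-n}.$$
At a total variation cost of $k^p2^{-n}$, we may therefore assume an unlimited supply of probes.

By Poisson splitting, the numbers of probes with a given tuple $I$ and frequency $s$ are independent Poisson variables of mean $\lambda\pi(s)/p!$. Each $p$-set $S$ thus receives a probe with probability $1-e^{-\lambda}=\theta_0(1+\varphi)$. The chosen probe has frequency $s\sim\pi$ and, independently, a uniform ordering $I$ of $S$. Hence
$$\Pr[Y_S=1]=\theta_0\Big(1+\varphi\delta'\,\mathbb E_I\,\mathrm{Re}\sum_s\pi(s)z_s\omega^{\langle s,x_I\rangle}\Big)=\theta_0\Big(1+\frac{\varphi\delta'}{\|g\|_A}\,g(x_S)\Big),$$
where the last step uses that $g$ is real and symmetric. This is the claimed value. Different sets use independent counts and disjoint probes, so the $Y_S$ are independent. ∎

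### A.2 Selecting equations

**Lemma A.1.** Suppose a test on the slots of an equation passes with probability at least $\kappa$. From $\lceil2L/\kappa\rceil$ independent equations one obtains $L$ independent equations conditioned on passing, up to total variation $e^{-L/4}$. Their noise law is unchanged.

*Proof.* In an infinite sequence of equations, the first $L$ that pass have exactly the stated law. By the Chernoff bound, they occur among the first $\lceil2L/\kappa\rceil$ except with probability $e^{-L/4}$. ∎

Below we apply this lemma to a separate batch of equations for each frequency. There are at most $k^p=\mathrm{poly}(n)$ frequencies and $L\ge n$, so the total error is $o(1)$.

*Proof of Theorem 3.3.* By (2), every frequency of $f$ has $p$ nonzero entries. An equation has a given such coefficient sequence $s$ with probability $(k-1)^{-p}$. It is then a probe of frequency $s$ for the secret $x$. Its bias is $\delta$ in the planted case and $0$ in the null case.

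Apply Lemma 3.2 with $g=f$. Since $\theta_0(1+\varphi)\le(1+\varphi)/2$, we have $\theta_0\le\lambda\le4\theta_0/(1-\varphi)$. Thus $L=\Theta(\theta_0n^p)$. By Lemma A.1, $M=k^p\lceil2k^pL\rceil$ equations suffice. Finally, $\delta=\Theta(\rho)$ and $\beta^2=\Theta(\theta_0\rho^2)$. ∎

## B The threshold at arbitrary marginal order

### B.1 Encoding the labels

*Proof of Theorem 4.1.*

**Step 1: The code.** In setting 1, let $t_1,\dots,t_K$ list every element of $G$ twice. In setting 2, let $K=2$ and $t_1=t_2=1$. In both settings $w$ is even, and for every nonzero $u\in G$ the set
$$H_u=\{h\in[K]:\langle u,t_h\rangle\ne0\}$$
has exactly $w$ elements.

Let $B$ be the least prime that is at least $\max(K,n^{1/w})$. Bertrand's postulate gives $B=\Theta(n^{1/w})$. Regard $[K]$ as a subset of $\mathbb F_B$. Take $N=KB$ secret variables $v_{h,z}$, indexed by $[K]\times\mathbb F_B$.

**Step 2: The labels.** The vertices are the $B^w=\Theta(n)$ polynomials $P$ over $\mathbb F_B$ of degree less than $w$. Draw independent uniform shifts $\sigma_P\in G$, and define
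$$x_P=\sigma_P+\sum_{h=1}^Kv_{h,P(h)}\,t_h.$$
These labels are independent and uniform. For $u\ne0$,
$$\langle u,x_P\rangle=\langle u,\sigma_P\rangle+\sum_{h\in H_u}\langle u,t_h\rangle\,v_{h,P(h)}.\tag{3}$$
By interpolation, $P\mapsto(P(h))_{h\in H_u}$ is a bijection onto $\mathbb F_B^w$.

**Step 3: The probes.** Fix a frequency $s$ of $f$. Divide the $pw$ slots of an equation into $p$ groups of $w$. Keep the equation if each group $j$ passes the following test.

- If $s_j\ne0$, its slots must be $\big((h,z_h),\langle s_j,t_h\rangle\big)$ for $h\in H_{s_j}$ in increasing order, with arbitrary $z_h$. This has probability $(K(q-1))^{-w}$. Let $P_j$ be the polynomial with $P_j(h)=z_h$ for these $h$.
- If $s_j=0$, its slots must cancel in consecutive pairs, each pair having the same variable and opposite coefficients. This has probability $(N(q-1))^{-w/2}=\Theta(n^{-1/2})$. Draw $P_j$ uniformly.

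Conditioned on passing, $I=(P_1,\dots,P_p)$ is uniform. By (3),
$$b+\sum_j\langle s_j,\sigma_{P_j}\rangle=\langle s,x_I\rangle+e.$$
The left side is known to the reduction. Given $(v,\sigma)$, we have thus produced independent probes of frequency $s$, with bias $\delta$ or $0$. Since $|s|\ge p_*$, an equation passes with probability $\Omega(n^{-(p-p_*)/2})$.

**Step 4: The hypergraph.** Apply Lemma 3.2 on $B^w$ vertices with $g=f$ and $\varphi=1/2$, so that $L=O(\theta_0n^p)$. Keep the hypergraph induced on $n$ fixed vertices. By Lemma A.1, it suffices to take
$$M=O\big(\theta_0n^{p+(p-p_*)/2}\big).$$
The stated bound follows from $\theta_0\delta^2=\Theta(\beta^2)$ and $N^{pw/2}=\Theta(n^{p/2})$. ∎

### B.2 A matching algorithm

**Lemma B.1.** Fix $f$ with $p_*\ge2$. If $R:=\beta^2n^{p-p_*/2}\to\infty$, detection is solvable in polynomial time.

*Proof.* Take two vertices $u,u'$ and two $(p_*-1)$-sets $V,V'$, all disjoint. Form the four sets
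$$\{u\}\cup V,\quad \{u'\}\cup V,\quad \{u\}\cup V',\quad \{u'\}\cup V',$$
and add $p-p_*$ private vertices to each. The resulting hypergraph $H$ has $v=4p-2p_*$ vertices. Let $F\ne0$ be the order-$p_*$ marginal of $f$. For uniform labels,
$$\tau:=\mathbb E\prod_{S\in H}f(a_S)=\mathbb E_{a_u,a_{u'}}\Big(\mathbb E_{a_V}F(a_u,a_V)F(a_{u'},a_V)\Big)^2>0,$$
because some term with $a_u=a_{u'}$ is positive.

Give each vertex of $H$ its own part of $[n]$, of size $n'=\lfloor n/v\rfloor$. Let $\psi$ range over the maps that send each vertex into its part. Put
$$Z_S=\frac{Y_S-\theta_0}{\sqrt{\theta_0(1-\theta_0)}},\qquad T=\beta^{-4}(n')^{-v}\sum_\psi\prod_{S\in H}Z_{\psi(S)}.$$
Under $\mathbb Q$ the products are orthonormal, so $\mathbb ET^2=\beta^{-8}(n')^{-v}=O(R^{-4})$.

Under $\mathbb P$, condition on $x$ and write $Z_S=\beta f(x_S)+\xi_S$. The $\xi_S$ are independent and centered, with variance at most $4$. Expand $T=\sum_{E\subseteq H}T_E$, where $E$ is the set of edges that contribute a factor $\xi$. The label frequencies in each part converge to uniform, so $T_\emptyset\to\tau$ in probability.

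For $E\ne\emptyset$, let $v(E)$ count the vertices that $E$ covers. Distinct restrictions of $\psi$ to these vertices give orthogonal monomials in $\xi$. Hence
$$\mathbb E[T_E^2\mid x]\le4^{|E|}\beta^{-2|E|}(n')^{-v(E)}.$$
Each edge has $p-p_*$ private vertices, and its other vertices lie in only two edges. Therefore $v(E)\ge|E|(p-p_*/2)$, and the bound is $O(R^{-|E|})$. The test $T>\tau/2$ succeeds. ∎

### B.3 Exhaustive search

Let $\mathcal F$ consist of the zero vector and the vectors $(f(y_S))_S$ for $y\in[k]^n$. Let $F^*\in\mathcal F$ be the true vector, which is zero under $\mathbb Q$. Let $\widetilde F$ minimize $\sum_S(Y_S-\theta_0-\epsilon F_S)^2$ over $F\in\mathcal F$.

**Lemma B.2.** Let $D_0=40n\ln k/(\theta_0\rho^2)$, where $k$ may depend on $n$. With probability $1-o(1)$, we have $\|\widetilde F-F^*\|^2<D_0$. In particular, the test $\|\widetilde F\|^2\ge D_0$ solves detection whenever $\|F^*\|^2\ge4D_0$ with probability $1-o(1)$ under $\mathbb P$.

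*Proof.* Condition on $F^*$. A candidate $F^*+g$ fits at least as well as $F^*$ only if
$$\sum_Sg_S(Y_S-\mathbb EY_S)\ge\epsilon\|g\|^2/2.$$
The summands are bounded by $2$, and their total variance is at most $2\theta_0\|g\|^2$. Bernstein's inequality bounds the probability by $\exp(-\theta_0\rho^2\|g\|^2/20)$. This is at most $k^{-2n}$ when $\|g\|^2\ge D_0$, and there are at most $k^n+1$ candidates. The claim about the test follows from the triangle inequality. ∎

*Proof of Corollary 4.2.* Part 1 is Lemma B.1. For part 2, Theorem 4.1 gives $M\delta^2=O(N^{pw/2-w\eta})$ and $n=\mathrm{poly}(N)$, so a polynomial-time test would contradict Assumption A. Part 3 follows from Lemma B.2, because $\|F^*\|^2=\Theta(n^p)$ with probability $1-o(1)$ and $D_0=O(n/\beta^2)$. ∎

## C Correctness of the reduction without whitening

### C.1 Producing all large arities

**Lemma C.1.** Let $r\ge3$ be odd, and prescribe $T$ arities in $[2r^2,p]$. From $3pT+nk$ equations of arity $r$ modulo $k$, one obtains $T$ independent equations of the prescribed arities, with uniform slots and the same secret. Their noise satisfies $\mathbb E\,\omega^e=\delta^p$ in the planted case and is uniform in the null case.

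*Proof.* Group $2pT+nk$ of the equations by their first slot, and pair equations within each group. Fewer than $nk$ remain unpaired, so there are at least $pT$ pairs. Subtracting the two equations of a pair cancels the first slot and leaves arity $2r-2$. The pairing depends only on the first slots. The other slots are therefore still independent and uniform, and the noise terms are still independent.

The integers $r$ and $2r-2$ are coprime. By Sylvester's theorem, every $j\ge(r-1)(2r-3)$ equals $j_1r+j_2(2r-2)$ for some integers $j_1,j_2\ge0$. To obtain arity $j$, add $j_1$ unused original equations and $j_2$ unused differences.

The planted noise of this sum has $\mathbb E\,\omega^e=\delta^{j_1+2j_2}\ge\delta^p$. Replacing its value by a uniform one with the appropriate probability lowers this to $\delta^p$. Null noise remains uniform. ∎

### C.2 Replacing the low-order terms by noise

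*Proof of Proposition 5.1.*

**Step 1: The high-order part.** Put $g=f-f_<$. We construct $Y'$ with independent entries of mean $\theta_0(1+2\rho g(x_S))$ in the planted case and $\theta_0$ in the null case. If $g=0$, we sample it directly.

Otherwise, for each frequency $s$ of $g$, use Lemma C.1 to produce equations of arity $|s|$. Keep those whose coefficients are the nonzero entries of $s$, in order. Each is kept with probability at least $k^{-p}$. Filling the other positions with uniform vertices gives probes of frequency $s$ and bias $\delta^p$ or $0$.

Apply Lemma 3.2 with $2\rho$ and $\delta^p$ in place of $\rho$ and $\delta$. Here $\varphi\le1$ and $\lambda\le4\theta_0$, so $L=O(\theta_0n^p)$. By Lemmas A.1 and C.1, $O(k^{2p}L)$ source equations suffice, and the total variation error is $o(1)$.

**Step 2: The low-order part.** Draw $Y''\sim\mathbb Q$. For each $S$, let an independent fair coin choose between $Y_S=Y'_S$ and $Y_S=Y''_S$. This proves part 1.

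Suppose that $Y''$ were instead drawn from
$$\nu_x=\bigotimes_S\mathrm{Bern}\big(\theta_0(1+2\rho f_<(x_S))\big).$$
This law is well defined because $|2\rho f_<|\le1$. In the planted case, $(x,Y)$ would then have law $\mathbb P$, up to the error of Step 1. For every $x$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\nu_x}{d\mathbb Q}\Big)^2=\prod_S\Big(1+\frac{4\theta_0\rho^2f_<(x_S)^2}{1-\theta_0}\Big)\le e^\Lambda.\tag{4}$$
So $\nu_x$ and $\mathbb Q$ are within total variation $\sqrt{e^\Lambda-1}$, which proves part 2.

**Step 3: Change of measure.** Let $h(x,Y',Y'')$ be the probability that the algorithm succeeds, over the fair coins and its own randomness. When $Y''\sim\nu_x$, the mean of $h$ is $1-o(1)$. By Markov's inequality, $\mathbb E_{Y''\sim\nu_x}h\ge1/2$ with probability $1-o(1)$ over $(x,Y')$. For each such pair, Cauchy–Schwarz and (4) give
$$\tfrac14\le(\mathbb E_{\nu_x}h)^2\le e^\Lambda\,\mathbb E_{\mathbb Q}h^2\le e^\Lambda\,\mathbb E_{\mathbb Q}h.$$
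This proves part 3. ∎

### C.3 Putting the pieces together

*Proof of Theorem 5.2.* Take $p>\max(c,\mu)$. Then $\theta_0=o(1)$ and $k\le n^{1-\Omega(1)}$. With probability $1-o(1)$, every community has size $(1+o(1))n/k$.

**Part 1.** In Lemma B.2, we have
$$\|F^*\|^2=\Omega\big((n/k)^p\big),\qquad D_0=O(n^{p+1-\mu}\log n)=o\big((n/k)^p\big).$$
Detection follows. Moreover, under $\mathbb P$ the minimizer comes from a labeling $y$ with $f(y_S)\ne f(x_S)$ for only $o((n/k)^p)$ sets $S$.

Let $U_0=\{i:x_i=0\}$. Almost all $p$-subsets of $U_0$ are monochromatic under $y$. Hence one class $U$ of $y$ contains a $1-o(1)$ fraction of $U_0$. For $f_{\rm dense}$, this is the class labeled $0$.

The two kernel values differ on every set made of $p-1$ vertices of $U\cap U_0$ and one vertex of $U\setminus U_0$. Therefore $|U\setminus U_0|=o(n/k)$, and listing the classes of $y$ finds a community.

**Parameters for parts 2 and 3.** The Fourier expansions are
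$$f_{\rm dense}(a)=k^{-p}\sum_s\omega^{\langle s,a\rangle},\qquad f_{\rm mono}(a)=k^{1-p}\sum_{s\ne0,\ \sum_js_j=0}\omega^{\langle s,a\rangle}.$$
In both cases $\|f\|_A\le1$. At most $(pk)^{J-1}$ frequencies have $|s|<J$, so $\|f_<\|_\infty\le p^Jk^{J-p}$. Consequently,
$$\Lambda\le n^{\mu-2c+2Jc/p+o(1)}.\tag{5}$$

Set $C=2c+\mu+3$. For large $n$, a supply of $n^C$ equations covers Proposition 5.1 and leaves $n^3$ to spare. We will choose $r$ independently of $p$, then take $p$ large, and finally set $\delta=(2\rho)^{1/p}<1$.

**Part 2.** Choose an odd $r\ge2C+2$. Since $\mu<2c$, (5) gives $\Lambda=o(1)$ for large $p$. Proposition 5.1 is then a reduction from $\mathrm{LIN}_k(r,n,n^C,\delta)$. This problem is hard under Assumption A, because $n^C\le n^{r/2-1}$.

**Part 3.** Put $\eta_0=\frac12\min(\eta,1,2c+1-\mu)$, and take $r$ from Assumption B for $(C,\eta_0/2)$. For large $p$, we have $\Lambda\le n^{1-\eta_0}$ by (5), and also $k^{2r}\le n$.

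Suppose an algorithm finds a community, with constant $\gamma$, in time $2^{n^{1-\eta}}$. Compute $Y'$ once. Then generate $Y$ with fresh coins and run the algorithm, repeating this $\lceil4ne^\Lambda\rceil$ times. By Proposition 5.1, in the planted case some run finds a community of the secret with probability $1-o(1)$.

It remains to recognize such a run. For $U\subseteq[n]$ and $a\in\mathbb Z_k$, let $V(U,a)$ be the average, over the $n^3$ spare equations, of
$$1_{i_1,\dots,i_r\in U}\ \mathrm{Re}\,\omega^{\,b-a\sum_ts_t}.$$
In the null case its mean is zero. In the planted case, let $u$ be the number of members of $U$ with label $a$. The average of $\omega^{sz}$ over nonzero $s$ is $-1/(k-1)$ whenever $z\ne0$. By independence of the slots,
$$\mathbb E[V(U,a)\mid x]=\delta\Big(\frac{u-(|U|-u)/(k-1)}{n}\Big)^r.$$
If $|U|\ge\gamma n/k$ and $u\ge\gamma|U|$, then for large $n$ this mean is at least
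$$2t:=\delta\big(\gamma^2/(2k)\big)^r.$$

Since $k^{2r}\le n$, we have $t^2=\Omega(1/n)$. By Hoeffding's inequality, every $V(U,a)$ differs from its mean by less than $t$, except with probability
$$2k\,2^n\exp(-n^3t^2/2)=o(1).$$

Declare "planted" if some listed set $U$ and some $a$ satisfy $V(U,a)>t$. Both errors are $o(1)$. The total time is $2^{O(n^{1-\eta_0})}\le2^{n^{1-\eta_0/2}}$ for large $n$, contradicting Assumption B. ∎
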